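\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\head}[1]{\par\smallskip\noindent\underline{#1}:\ }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Minimum Distance of Ultra-sparse\\ Hybrid LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which group orders allow a hybrid LDPC code with variable degree two to have linear minimum distance, when both the graph and the labels can be chosen freely. We consider positive design rates, with every check of order $q$ joined to symbols of fixed orders $q_1,\dots,q_d$. The condition $\sum_j(q_j-1)<2(q-1)$ is always necessary. We prove it sufficient when the symbols have one order, when their orders belong to $\{2,4,16,256\}$, and for all orders when $d\le6$. For one symbol order, the best distance at length $N$ is linear below this threshold, $N^{1/3+o(1)}$ on it, and logarithmic above it.
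\end{abstract}

\section{Introduction}
LDPC codes over large fields \cite{DM} are often used in ultra-sparse form, with all variable nodes of degree two. The price is a minimum distance which grows at most logarithmically with the length \cite{PFD}. In the hybrid codes of Sassatelli and Declercq \cite{SD06,SD08}, a symbol may belong to a smaller group than its checks, to which it is sent by injective linear maps. Their stability analysis draws these maps uniformly. For $(2,d)$-regular codes with symbols of order $q_1$ and checks of order $q$, it involves the parameter
\[\Omega=(d-1)\frac{q_1-1}{q-1}.\]

Savin and Declercq \cite{SaD} showed that such codes, under the name of cluster codes, can have linear distance. Nozaki et al.\ \cite{NMKS} found that the uniformly labelled ensemble has a positive typical relative distance if $\Omega<1$, and not if $\Omega>1$.

Our motivation is to separate the limitation due to the group orders from the one due to random labels. We therefore optimize over all graphs and all labels, and allow each check to see symbols of different orders $q_1,\dots,q_d$. The relevant parameter turns out to be
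\begin{equation}\label{Lam}
\Lambda=\frac{1}{2(q-1)}\sum_{j=1}^d(q_j-1).
\end{equation}
At positive design rate, linear distance requires $\Lambda<1$. For one symbol order and for several classes of mixed orders, we give explicit labels which achieve it, on random graphs, whenever $\Lambda<1$. For one order and large $q/q_1$, this nearly doubles the check degree allowed by $\Omega<1$.

The closest converse results concern binary symbols. Otmani, Tillich and Andriyanova \cite{OTA,AT} obtain logarithmic bounds from cycles in a graph of local codewords of weight two. Tillich and Z\'emor \cite{TZ} obtain polynomial bounds for binary LDPC codes with two degree-two nodes per check. We use a group version of that graph. A cycle in it may now add up to the zero word, and linearity ties its edges together, so both the converse and the construction need new arguments.

Section II defines the codes. Section III introduces this graph and constructs labels for which it is a forest. The distance condition is proved in Section IV. Section V compares it with $\Omega<1$ and shows that our labels also give a stable fixed point of density evolution on every memoryless channel.

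\section{The Class of Ultra-sparse Hybrid Codes}
As in \cite{SD08}, let $G(q)=(\mathbb Z/2\mathbb Z)^p$ with $q=2^p\ge2$. In a hybrid code, each symbol $v$ has an order $q_v$ and each check $c$ has an order $q_c$. Each edge of the Tanner graph is labelled by an \emph{extension}, that is, an injective linear map $A_{cv}:G(q_v)\to G(q_c)$. The syndrome of a word $\mathbf x$ is given by
\[(H\mathbf x)_c=\sum_{v\sim c}A_{cv}x_v,\]
and the code is the kernel of $H$. No triangular form is imposed on $H$. The weight of a word is its number of nonzero symbols. Counting bits instead changes only constant factors.

When all symbols have degree two, we regard them as edges between distinct checks, parallel edges being allowed. By injectivity, no check meets the support of a codeword in exactly one symbol.

Such a code has \emph{type} $(q_1,\dots,q_d;q)$, where $2\le q_j=2^{p_j}\le q$, if every check has order $q$ and is joined to $d$ symbols, of orders $q_1,\dots,q_d$. With $M$ checks, there are $N=dM/2$ symbols. We always assume that the design rate
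\[R=1-\frac{2p}{p_1+\dots+p_d}\]
is positive. Then $d\ge3$ and the binary dimension of the code is at least $M/2$.

Let $D(N)$ be the largest minimum distance of a code of the given type and length $N$. The type is fixed, $M$ tends to infinity through multiples of four, and constants may depend on the type.

\section{Properties of the Value Graph}
\subsection{Dense Subgraphs and Codewords}
This subsection applies to any hybrid code, whatever its degrees.

\head{Definition 1} The \emph{value graph} has a vertex $(c,y)$ for each check $c$ and each nonzero $y\in G(q_c)$. For each symbol $v$ of degree two, with checks $c,c'$, and each nonzero $x\in G(q_v)$, it has an edge $(v,x)$ between $(c,A_{cv}x)$ and $(c',A_{c'v}x)$.

We identify $(v,x)$ with the word equal to $x$ at $v$ and zero elsewhere, and $(c,y)$ with the syndrome equal to $y$ at $c$ and zero elsewhere. The syndrome of an edge is then the sum of its ends. The \emph{excess} of a graph is its number of edges minus its number of vertices.

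The edges of a cycle add up to a codeword. This codeword may be zero, since $(v,x)+(v,x')+(v,x+x')=0$. We count dimensions instead.

\head{Lemma 1} Let $K$ be a subgraph of the value graph, and $S$ the set of symbols occurring in its edges.
\begin{itemize}
\item[(a)] If $K$ has positive excess, then $S$ contains the support of a nonzero codeword.
\item[(b)] If $K$ is a cycle and $S$ contains no such support, then every vertex of $K$ is the syndrome of a word supported in $S$.
\end{itemize}

\head{Proof} Deleting a vertex of degree at most one does not decrease the excess. In both cases we may thus assume that $K$ has minimum degree at least two. Let $U_v$ be the span of the $x$ with $(v,x)\in K$, and $W_c$ the span of the $y$ with $(c,y)\in K$. Then $H$ restricts to a map
\begin{equation}\label{res}
\bigoplus_vU_v\longrightarrow\bigoplus_cW_c.
\end{equation}
Choose a basis $B_c$ of $W_c$ among the $y$ with $(c,y)\in K$. For a symbol $v\sim c$, the values $x$ with $(v,x)\in K$ and $A_{cv}x\in B_c$ have distinct images in $B_c$, so they are independent. Therefore
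\[\sum_{v\sim c}\dim U_v\ge\sum_{y\in B_c}\deg_K(c,y)\ge2\dim W_c.\]
Each symbol of $S$ has two checks, so summing over $c$ gives $\sum_v\dim U_v\ge\sum_c\dim W_c$. If (\ref{res}) is injective it is therefore onto, which proves (b). In case (a), some vertex has degree at least three. We include it in its basis $B_c$. The inequality becomes strict, and (\ref{res}) has a nonzero kernel.\done

The next lemma is a standard variant of the Moore bound.

\head{Lemma 2} Let $\epsilon>0$. A graph with $n\ge1$ vertices and at least $(1+\epsilon)n$ edges, loops and parallel edges allowed, has a subgraph of positive excess with at most $4\lceil1/\epsilon\rceil(\log_2n+2)+2$ edges.

\head{Proof} Put $\ell=\lceil1/\epsilon\rceil$ and $t=\lfloor\log_2n\rfloor+2$. Pass to a nonempty subgraph with at least $1+\epsilon$ edges per vertex and with as few vertices as possible. It has no vertex of degree at most one and no component which is a cycle. It has no path of $\ell$ vertices of degree two either, since deleting them would remove at most $\ell+1\le(1+\epsilon)\ell$ edges. Hence at least $2^t>2n$ non-backtracking walks of length $t\ell$ leave a fixed vertex.

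In a connected graph with at most one cycle, at most two non-backtracking walks have the same length, start and end. The ball of radius $t\ell$ therefore contains two edges outside a breadth-first spanning tree. Take these edges and the tree paths from their ends to the centre.\done

Lemmas 1 and 2 immediately give the following bound.

\head{Lemma 3} For any hybrid code, let $n=\sum_c(q_c-1)$. If
\[\sum_{v:\ \deg v=2}(q_v-1)\ge(1+\epsilon)n\]
with $\epsilon>0$, then there is a nonzero codeword of weight at most $4\lceil1/\epsilon\rceil(\log_2n+2)+2$.

\subsection{Extensions Indexed by Binary Words}
Consider binary sequences $x=(x_1,x_2,\dots)$ with finitely many ones. The \emph{height} $h(x)$ is the position of the last one, and $h(0)=0$. We identify $G(2^k)$ with the sequences of height at most $k$. Congruences are modulo two unless another modulus is stated.

For a bit $\kappa$ and an integer $t$, let $F^t_\kappa$ perform the replacements
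\[(x_{i-1},x_i)\longmapsto(x_i+\kappa x_{i-1},\;x_{i-1})\]
for all $i\ge2$ with $i\equiv t$. If $t$ is odd, $x_1$ is left unchanged. The pairs are disjoint and each undergoes a Feistel step, so $F^t_\kappa$ is linear and invertible. For a binary word $w=\kappa_1\dots\kappa_s$ of length $|w|=s$, put
\[F^t_w=F^t_{\kappa_1}\circ F^{t-1}_{\kappa_2}\circ\dots\circ F^{t-s+1}_{\kappa_s}.\]
The empty word $\emptyset$ gives the identity.

\head{Lemma 4} Let $x\ne0$ and $k=h(x)+|w|$.
\begin{itemize}
\item[(a)] If $t\equiv k$, then $F^t_wx$ has height $k$.
\item[(b)] If $t\not\equiv k$ and $w\ne\emptyset$, then $F^t_wx$ has height less than $k$.
\item[(c)] If $t\equiv k$, $h(x')+|w'|=k$ and $F^t_wx=F^t_{w'}x'$, then one of $w,w'$ is a prefix of the other.
\end{itemize}

\head{Proof} Let $h(x)=i$ and consider one step $y=F^u_\kappa x$. If $u\equiv i+1$, the pair $(x_i,x_{i+1})=(1,0)$ becomes $(\kappa,1)$, so $h(y)=i+1$ and $y_i=\kappa$. If $u\equiv i$, positions $i$ and $i+1$ are not paired, so $h(y)\le i$.

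In (a) every step raises the height by one. In (b) the first step applied does not raise it, and each other step raises it by at most one. For (c), suppose that both words are nonempty. Their first letters both equal coordinate $k-1$ of the common image. Cancel this outer step and use induction on $k$.\done

\subsection{Labels with an Acyclic Value Graph}
The \emph{protograph} of a type has two checks $b=0,1$ and $d$ symbols $j=1,\dots,d$, each joined to both checks. Its value graph has $2(q-1)$ vertices and $\sum_j(q_j-1)$ edges, so it can be a forest only if $\Lambda<1$. We obtain forests from a packing problem.

\head{Definition 2} A \emph{slot} is a pair $(\tau,w)$, where $\tau\in\{0,1\}$ and $w$ is a binary word with $|w|<p$. There are $2(q-1)$ slots. For $k\ge1$ and $|w|+k\le p$, the \emph{$k$-block} with origin $(\tau,w)$ consists of the $2^k-1$ slots $(\tau,wu)$ with $|u|<k$. A type \emph{packs} if there are disjoint blocks, one $p_j$-block for each $j$, none of which contains $(1,\emptyset)$.

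\head{Lemma 5} If the type packs with origins $(\tau_j,w_j)$, then the labels
\begin{equation}\label{lab}
A_{bj}=F^{\,b+\tau_j}_{w_j}\quad\mbox{restricted to }G(q_j)
\end{equation}
make the value graph of the protograph a forest.

\head{Proof} These maps are extensions into $G(q)$, because $p_j+|w_j|\le p$. For an edge $(j,x)$, put $k=h(x)+|w_j|$. Call its end at the check $b\equiv k+\tau_j$ its \emph{upper end}. By Lemma 4(a), this end has height $k$.

Give the vertex $(b,y)$ the rank $2h(y)+1$ if $b\equiv h(y)$, and $2h(y)$ otherwise. The upper end of an edge has larger rank than its other end. For $w_j\ne\emptyset$ this follows from Lemma 4(b). For $w_j=\emptyset$ both ends have height $k$, and it follows from $\tau_j=0$.

Suppose that $(j,x)$ and $(i,x')$ have the same upper end. Then they have the same $k$, and $\tau_i=\tau_j$. By Lemma 4(c) we may assume that $w_j$ is a prefix of $w_i$. Since $|w_i|<k\le|w_j|+p_j$, the origin of block $i$ lies in block $j$. Thus $i=j$, and $x=x'$ by injectivity.

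So each vertex is the upper end of at most one edge. On a cycle, a vertex of largest rank would be the upper end of two.\done

\head{Lemma 6} A type with $\Lambda<1$ packs under any one of the following conditions:
\begin{itemize}
\item[(A)] of any two exponents $p_i,p_j$, one divides the other;
\item[(B)] $d\le6$;
\item[(C)] the orders $q_j>2$ have sum at most $2q$.
\end{itemize}

\head{Proof} For (A), call a $k$-block \emph{aligned} if its origin satisfies $|w|\equiv p\pmod k$ and it avoids $(1,\emptyset)$. Aligned $k$-blocks are disjoint, and they cover all but at most $2^k-1$ slots. Indeed, let $r$ be the remainder of $p$ modulo $k$. They miss $2(2^r-1)$ slots if $r>0$, and one $k$-block if $r=0$. If $k$ divides $k'$, an aligned $k'$-block is a union of aligned $k$-blocks. (The layers are those of the partial spreads in \cite{Beu}.)

Place aligned blocks in decreasing order of size. When a $k$-block is to be placed, at least $2^k$ slots are unused, because $\Lambda<1$. One of them lies in an aligned $k$-block. The used slots form a union of such blocks, so this block is entirely unused.

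For (C), Kraft's inequality gives a prefix-free family of words of lengths $1+p-p_j$, one for each $q_j>2$. Since $\Lambda<1$, at most one has length one. After complementing all first letters if needed, that word is $0$. Write the words as $\tau_jw_j$. They are the origins of disjoint blocks avoiding $(1,\emptyset)$. Each binary symbol needs a single slot, and $\Lambda<1$ leaves enough slots other than $(1,\emptyset)$.

Under (B), the orders $q_j>2$ have sum less than $2(q-1)+6$. This sum and $2q$ are multiples of four, so (C) holds.\done

\section{The Distance Condition for Ultra-sparse Hybrid Codes}
Recall the parameter $\Lambda$ of (\ref{Lam}). The value graph of any code of the given type has $n=M(q-1)$ vertices and $\Lambda n$ edges.

\head{Theorem} Fix a type $(q_1,\dots,q_d;q)$ of positive design rate.
\begin{itemize}
\item If $\Lambda>1$, then $D(N)=\Theta(\log N)$.
\item If $\Lambda=1$, then $D(N)=O(N^{1/3}\log N)$. If moreover all $q_j$ are equal, then $D(N)\ge\gamma N^{1/3}$ for a constant $\gamma>0$.
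\item If $\Lambda<1$ and one of (A), (B), (C) holds, then $D(N)=\Theta(N)$. A random lift of the protograph with labels (\ref{lab}) has linear distance with probability tending to one.
\end{itemize}
Condition (A) covers one symbol order, one order together with binary symbols, and all mixtures of the orders $2,4,16,256$.

We use two outside results. For fixed $d\ge3$ and every large even $m$, there is a $d$-regular graph on $m$ vertices whose girth is at least a constant times $\log m$ \cite{ES}. Next, there are absolute constants $c_3,C_3$ such that any family of at least $c_3m^{3/2}$ distinct triples on $m\ge3$ points has an \emph{even cover} of size at most $C_3\log m$ \cite[Theorem 1.2, with $k=3$, $\rho=1$]{BKNPW}. An even cover is a nonempty subfamily containing each point an even number of times.

\head{Proof}

\smallskip\noindent$\bullet$ \emph{The case $\Lambda>1$.} Lemma 3 gives the upper bound. For the lower bound, take the graph of \cite{ES} on $M/2$ vertices. Its bipartite double cover has at least the same girth and splits into $d$ perfect matchings. Give the $j$th matching the order $q_j$, and choose any extensions. The support of a nonzero codeword contains a cycle, so its size is at least the girth.

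\smallskip\noindent$\bullet$ \emph{The upper bound for $\Lambda=1$.} We cut the value graph into pieces of bounded radius, as is done with long chains in \cite{TZ,BMS}. Let $L=\lceil CM^{1/3}\rceil$, with $C$ a large constant. If any use of Lemma 1 below yields a nonzero codeword, its weight is $O(L\log N)$ and we are done. We assume that none does.

Call a component \emph{small} if it has at most $L$ vertices. By Lemma 1(a), applied to a spanning tree and two more edges, a small component is a tree or has exactly one cycle.

In the other components, choose a maximal set of \emph{roots} at pairwise distances greater than $2L$. Their balls of radius $L$ are disjoint and have more than $L$ vertices each, so there are $k\le n/L$ roots. A breadth-first forest grown from them spans these components and has depth at most $2L$. Contract each of its trees to a point.

If the resulting graph had excess greater than $k$, Lemma 2 would give a subgraph of positive excess with $O(\log N)$ edges. Joining the ends of these edges to their roots would give a subgraph of the value graph with positive excess and $O(L\log N)$ edges, contrary to our assumption. Hence the large components have total excess at most $k$. The whole graph has excess zero, so at most $k$ small components are trees. Choose a root in each of them too. There are now at most $m=\lceil2n/L\rceil$ roots.

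Every vertex $u$ has a word $z_u$ of weight at most $2L$ with
\[Hz_u=u+\rho_u,\]
where $\rho_u$ is a root or zero. To obtain it, sum the edges of a shortest path to a root. In a small component with a cycle, take a path to the cycle and use Lemma 1(b).

Call the following words \emph{elementary}:
\begin{align*}
&(v,x)+z_u+z_{u'}&&\mbox{for $(v,x)$ with ends $u,u'$,}\\
&z_{(c,y)}+z_{(c,y')}+z_{(c,y+y')}&&\mbox{for nonzero $y\ne y'$.}
\end{align*}
Each has weight at most $6L$, and its syndrome is the sum of a set of at most three roots.

Their span contains the code. To see this, put $z_{(c,0)}=0$ and work modulo the span. The first family makes a word $\mathbf x$ congruent to $\sum_c\sum_{v\sim c}z_{(c,A_{cv}x_v)}$. The second makes $y\mapsto z_{(c,y)}$ additive, so this sum is congruent to zero when $H\mathbf x=0$.

We can therefore choose $M/2$ linearly independent elementary words. Their sets of roots have an even cover of size $O(\log N)$. This is clear if a set is empty or two sets coincide. If at least $2m$ of them are distinct pairs, Lemma 2 gives a short cycle. Otherwise at least $M/2-3m$ are distinct triples. For large $C$ and $M$ this exceeds $c_3m^{3/2}$, and \cite{BKNPW} applies.

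The sum of the words in the even cover has zero syndrome and weight $O(L\log N)$. It is nonzero by independence.

\smallskip\noindent$\bullet$ \emph{The lower bound for $\Lambda=1$ and one order $q_1$.} The count is similar to that for turbo codes with three branches \cite{KU}. Since $d(q_1-1)=2(q-1)$ and $q_1-1$ is odd, $q_1-1$ divides $q-1$, and so $p_1$ divides $p$. Thus $G(q)$ is a vector space over $GF(q_1)$. It has $J=d/2$ lines, spanned by vectors $g_1,\dots,g_J$.

For each $j$, independently, arrange the $M$ checks in a uniformly random cyclic order. Put a symbol between consecutive checks, with the label $x\mapsto xg_j$ at both ends. Given a word, let $u_j(c)$ be the sum of the two symbols of cycle $j$ at $c$. The check equation is $\sum_ju_j(c)g_j=0$, so it has either no nonzero term or at least three.

Let $W<M-1$. A nonzero codeword of weight at most $W$ is not constant on every cycle, so its array $u$ is nonzero. At most $\binom Ma q_1^{Ja}$ arrays satisfy the check equations and are nonzero at exactly $a$ checks. Fix one, and let $t_j$ be the number of nonzero entries of $u_j$. Then $3a\le\sum_jt_j\le Ja$.

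Suppose that $u$ comes from a word of weight at most $W$. No $t_j$ equals one. If $t=t_j\ge2$, the corresponding checks cut cycle $j$ into $t$ arcs. The word is constant on each arc, and adjacent arcs have different values. Hence some $s=\lceil t/2\rceil$ arcs have total length at most $W$.

Read from one of these checks, the other $t-1$ occupy a uniform subset of the $M-1$ remaining positions, and the arc lengths are exchangeable. The first $s$ arcs have total length at most $W$ only if $s$ of these checks fall in the first $W$ positions. The event above thus has probability at most
\[\binom ts\binom{t-1}s\Big(\frac W{M-1}\Big)^s\le4^t\Big(\frac W{M-1}\Big)^{t/2}.\]
Multiply over $j$ and sum over the arrays. The probability that the distance is at most $W$ is at most $\sum_{a\ge1}\zeta^a/a!$, where
\[\zeta=(4q_1)^JM\Big(\frac W{M-1}\Big)^{3/2}.\]
If $W$ is a small constant times $M^{1/3}$, then $\zeta\le1/2$ and this probability is less than one.

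\smallskip\noindent$\bullet$ \emph{The case $\Lambda<1$.} By Lemmas 5 and 6, the value graph of the protograph is a forest. Its non-backtracking walks have fewer than $2q$ edges. Take $m=M/2$ copies of each check. For each $j$, join the two sets of copies by an independent uniform perfect matching, labelled by $A_{0j}$ and $A_{1j}$.

Consider the support of a nonzero codeword $\mathbf x$ as a graph, with $W$ edges and $k$ vertices. Its degrees are at least two, so $W\ge k$. At a vertex $c$ of degree two, the two symbols $v,v'$ belong to different matchings and satisfy $A_{cv}x_v=A_{cv'}x_{v'}$. A non-backtracking walk whose inner vertices have degree two therefore projects to a non-backtracking walk in the forest, and has fewer than $2q$ edges.

In particular no component of the support is a cycle. Suppressing the vertices of degree two leaves a graph of the same excess, with $W'\ge W/(2q)$ edges and at most $2W'/3$ vertices. Hence $W-k\ge W'/3$, and
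\[W\ge(1+\eta)k,\qquad\eta=\frac1{6q}.\]

For $k\le m$, the probability that some $k$ checks span at least $(1+\eta)k$ symbols is at most
\[\binom{2m}k2^{dk}\Big(\frac km\Big)^{(1+\eta)k}\le\Big[2^{d+1}\mathrm e\Big(\frac km\Big)^\eta\Big]^k.\]
Here we choose the checks, then the symbols by their ends on side $0$, and require their other ends to fall among the chosen checks. Choose $\delta>0$ with $2^{d+1}\mathrm e\,\delta^\eta\le1/2$. For $1\le k\le\delta m$ the bound is at most $2^{-k}$, and for fixed $k$ it tends to zero. Its sum over this range therefore tends to zero. With probability tending to one, every nonzero codeword has $W\ge k>\delta m$.\done

\section{Analysis of the Distance Condition}
For one symbol order, the condition $\Lambda<1$ reads
\[\Omega<2-\frac{q_1-1}{q-1}.\]
If $q_1<q<q_1^2$, the largest check degree allowing linear distance is exactly $2q/q_1$, whereas $\Omega<1$ stops at $q/q_1+1$. Table \ref{tab} gives examples. The rate one-half family with $d=8$, $q_1=4$, $q=16$, studied in \cite{NMKS}, has $\Omega=7/5$ but $\Lambda=4/5$, so it contains codes of linear distance.

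\begin{table}[h]
\caption{Largest check degree and design rate for $q=256$}
\label{tab}
\centering
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{Uniform labels, $\Omega<1$}&\multicolumn{2}{c}{Best labels, $\Lambda<1$}\\
$q_1$&$d$&$R$&$d$&$R$\\\hline
128&3&5/21&4&3/7\\
64&5&7/15&8&2/3\\
32&9&29/45&16&4/5\\
16&17&13/17&33&29/33
\end{tabular}
\end{table}

\head{Remark 1} In the structure used for encoding in \cite{SD08}, each check has its own redundancy symbol, of the same order. Suppose that the orders are bounded, that all but $o(N)$ symbols have degree two, and that information symbols form a positive fraction. Lemma 3 then forces a distance $O(\log N)$ for all labels. This applies to the $G(2)$--$G(q)$ codes of \cite[Section V]{SD08}. With half as many symbols of order $q$ the situation changes: the type $(q,2,\dots,2;q)$ with $s>p$ binary entries allows linear distance exactly when $s\le q-2$.

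\head{Remark 2} We have not proved that $\Lambda<1$ is sufficient for mixed types satisfying none of (A), (B), (C). All such types have $d\ge7$. For $\Lambda=1$ and one order, a factor $\log N$ separates our bounds.

\smallskip
We finally return to stability. For binary protographs, doubly exponential convergence is tied to the absence of cycles of degree-two nodes \cite{PTS}. Our protograph has many such cycles, but its value graph has none, and this suffices. Under density evolution, a message is the posterior law of the root symbol of a computation tree on which a uniform codeword is sent. Let $P_e^t$ be the error probability of the symbol-to-check messages at iteration $t$, averaged over the $2d$ edges of the protograph.

\head{Proposition} For a type which packs, with labels (\ref{lab}), there is $\xi>0$ depending only on the type with the following property. On any memoryless channel, if $P_e^t<\xi$ at some iteration, then $P_e^t$ tends to zero doubly exponentially in $t$.

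\head{Proof} For the message from symbol $j$ to check $b$, let $P(a,y)$ be the joint law of the root symbol and the observations. Put
\[Z_t(j,b,x)=\sum_{a,y}\sqrt{P(a,y)P(a+x,y)},\]
with integrals for continuous outputs. This is at most one, with equality for $x=0$. Let $Z_t$ be the vector of these numbers for $x\ne0$, and $\theta_t$ its largest entry.

If a posterior $\mu$ has largest entry $1-\varepsilon$, the Cauchy--Schwarz inequality gives $\sum_a\sqrt{\mu(a)\mu(a+x)}\le2\sqrt\varepsilon$ for $x\ne0$. The sum of the left side over $x\ne0$ is at least $\varepsilon$. Averaging, we get
\begin{equation}\label{pe}
P_e^t/q\le\theta_t\le2\sqrt{2dP_e^t}.
\end{equation}

Let $b'=1-b$. A uniform codeword of the tree at iteration $t+1$ is obtained from independent uniform codewords of its $d-1$ subtrees, by conditioning their sum at check $b'$ to lie in the image of $A_{b'j}$. This event is given by at most $p$ homogeneous linear equations, so it has probability at least $1/q$. Discarding the observation of the root cannot decrease $Z$, again by Cauchy--Schwarz. By subadditivity of the square root,
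\[Z_{t+1}(j,b,x)\le q\sum\prod_{i\ne j}Z_t(i,b',x_i),\]
where the sum is over the $(x_i)_{i\ne j}$ with $\sum_{i\ne j}A_{b'i}x_i=A_{b'j}x$.

For $x\ne0$, every term has a nonzero $x_i$. The terms with exactly one correspond to non-backtracking steps in the value graph. If $B$ is the matrix of these steps, then entrywise
\[Z_{t+1}\le qBZ_t+O(\theta_t^2).\]
In particular $\theta_{t+1}=O(\theta_t)$. Lemma 5 gives $B^{2q}=0$, so iterating yields $\theta_{t+2q}\le C\theta_t^2$, where $C$ depends only on the type. By (\ref{pe}), a small enough $\xi$ ensures $C\theta_t\le1/2$, and the result follows.\done

This is a local statement. We make no claim about the belief propagation threshold of these codes.

\end{document}
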